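\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm,cite}

\newtheorem{Definition}{Definition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\title{An Uncertainty Principle Between Gaussian and Poisson Compressibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cosine basis compresses Brownian motion slightly better than the Haar basis, while the Haar basis is far better for compound Poisson processes. In this paper, we ask whether one orthonormal basis can have both advantages. To each basis we attach two numbers. The Gaussian excess $\eta$ is the relative amount by which its best $M$-term mean-squared error for Brownian motion exceeds the optimal one. The Poisson rate $\rho$ describes its error $\exp(-\sqrt{2\rho M\ln M})$ for a compound Poisson process. We prove that every orthonormal basis satisfies $\eta^{-1/2}\le\rho^{-1}+2/\pi$. We then construct bases showing that the least possible excess at rate $\rho$ is asymptotically equal to $\rho^2$ as $\rho\to0$. Finally, we show that a basis with no Gaussian excess can have Poisson error at most $\exp(-\epsilon_M\sqrt{M\ln M})$ for all large $M$ if and only if $\epsilon_M\to0$.
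\end{abstract}

\section{Introduction}

\subsection{Optimal Bases for Gaussian Models}

A transform coder expands its input in a fixed orthonormal basis and stores a few of the coefficients. If their positions are fixed in advance, the best choice in the mean-square sense is the Karhunen--Lo\`eve transform (KLT). For many classical models, the discrete cosine transform (DCT) is asymptotically just as good~\cite{unser1984}.

Mallat and Zeitouni conjectured that, for Gaussian data, the KLT remains optimal when one stores the $M$ largest coefficients~\cite{MZ}. Litvak and Tikhomirov proved this up to a universal factor~\cite{LT}; see~\cite{GJL} for more recent work. We only need an easy asymptotic version for Brownian motion on $[0,1]$. The benchmark error is then $2/(\pi^3M)$, and the cosine basis attains it (Proposition~\ref{Prop:Gauss}).

\subsection{Wavelets and Signals with Jumps}

Jumps call for localized basis functions. Cohen and d'Ales showed that nonlinear wavelet approximation outperforms its trigonometric counterpart for piecewise stationary processes~\cite{CdA}. For compound Poisson processes, Fageot, Unser, and Ward proved that the wavelet error almost surely decays faster than every power of $M$~\cite{FUW}.

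Aziznejad and Fageot then determined the mean-squared error (MSE) of the greedy scheme, which stores the first $M$ nonzero Haar coefficients~\cite{AF}. Up to a factor of order $M^{\pm1}$, it equals $\E[2^{-M/N}]$, where $N$ is the number of jumps. The logarithm of this quantity is of order $-\sqrt{M\ln M}$. In the other direction, Kashin showed that no orthonormal system approximates all indicators of intervals at a uniform super-exponential speed~\cite{Kashin}.

\subsection{Gaussian versus Poisson: Can One Basis Serve Both?}

The experiments of~\cite[Section V-C]{AF} compare the Haar basis and the DCT on both models. The DCT wins by a small margin for Brownian motion, and Haar wins by a very large one for compound Poisson processes. This suggests the following question.

\begin{quote}
\emph{Is the small Gaussian loss an accident of the Haar basis, or must every basis that compresses jumps well incur it?}
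\end{quote}

The usual optimality theory of wavelets concerns decay exponents~\cite{Donoho} and cannot decide this, since the loss is a constant factor. Designers of lapped transforms know that longer basis functions improve the coding gain~\cite{Malvar} but spread the effect of an edge over more coefficients~\cite{TIN}. Those observations concern particular families of filter banks. To the best of our knowledge, no such trade-off has been formulated or proved for arbitrary bases.

\subsection{Contributions}

Let $B$ be a Brownian motion and $s$ a compound Poisson process. We describe an orthonormal basis by two numbers $\eta$ and $\rho$ such that, roughly,
\begin{equation}
\MSE_M^{\rm best}(B)\approx(1+\eta)\frac{2}{\pi^3M},\qquad
\ln\MSE_M^{\rm best}(s)\approx-\sqrt{2\rho M\ln M}
\end{equation}
(see Definition~\ref{Def:Merit}). Our main result is that $\eta^{-1/2}\le\rho^{-1}+2/\pi$ for every basis (Theorem~\ref{Thm:Main}). No smoothness, support, or multiresolution structure is assumed. The Gaussian loss is therefore unavoidable.

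For small $\rho$, the inequality reads $\eta\ge(1-o(1))\rho^2$. We show that both the exponent $2$ and the constant $1$ are optimal (Theorem~\ref{Thm:Sharp}). We also show that the loss can be removed entirely by giving up an arbitrarily slowly growing factor in the Poisson exponent (Theorem~\ref{Thm:Universal}). In both constructions, the basis does not depend on the parameters of $s$, and the greedy scheme of~\cite{AF} achieves the stated Poisson error. Table~\ref{Tab} gives an overview.

\begin{table}[t]
\renewcommand{\arraystretch}{1.4}
\centering
\caption{Gaussian excess and Poisson exponent, with the main results in bold.}
\label{Tab}
\begin{tabular}{c|cc}
\hline\hline
Basis & Gaussian excess $\eta$ & $-\ln\MSE^{\rm best}_M(s)/\sqrt{M\ln M}$\\
\hline
Cosine & $0$ & $o(1)$\\
Haar & $\ge0.71$ & $\ge\sqrt{2\ln2}-o(1)$\\
\textbf{Any basis} & $\ge(\rho^{-1}+2/\pi)^{-2}$ & upper limit $\sqrt{2\rho}$\\
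\textbf{Lapped wavelet packets} & $\sim r^2$ as $r\to0$ & $\ge\sqrt{2r}$\\
\textbf{Multiwavelets of growing order} & $0$ & $\ge\epsilon_M$, for any given $\epsilon_M\to0$\\
\hline\hline
\end{tabular}
\end{table}

\subsection{Outline}

Section~\ref{sec:prelim} introduces the two models and an inequality for real functions. Section~\ref{sec:approx} defines $\eta$ and $\rho$ and provides tools to estimate them. The main results are stated in Section~\ref{sec:main} and illustrated in Section~\ref{sec:ill}. All proofs are in the appendices.

\section{Mathematical Preliminaries}\label{sec:prelim}

Throughout, a \emph{basis} is a real orthonormal basis $\Phi=(e_k)_{k\ge1}$ of $L_2([0,1])$. We write $\|\cdot\|$ for the $L_2$ norm, $|E|$ for the Lebesgue measure of $E$, and $\widehat G(\xi)=\int G(t)\ee^{-\ii\xi t}\dd t$. The letter $g$ denotes an independent standard normal variable and $\varphi$ its density. The constant $C$ may change from line to line.

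\subsection{Brownian Motion and Compound Poisson Processes}

Let $B$ be the standard Brownian motion on $[0,1]$. A compound Poisson process with intensity $\lambda>0$ is
\begin{equation}
s=\sum_{i=1}^N A_i\mathbbm{1}_{[\tau_i,1]},
\end{equation}
where $N$ is Poisson with mean $\lambda$, the $\tau_i$ are uniform on $[0,1]$, the $A_i$ are copies of a variable $A$, and all these are independent. We only assume that $\E[A^2]<\infty$ and $\Prob(A=0)=0$, which covers the setting of~\cite{AF}.

As in~\cite{AF}, we express the coefficients through the primitives $\tilde e(t)=\int_t^1e(x)\dd x$:
\begin{equation}
\langle B,e_k\rangle=\int_0^1\tilde e_k\dd B,\qquad
\langle s,e_k\rangle=\sum_{i=1}^NA_i\tilde e_k(\tau_i).
\end{equation}
Thus $\langle B,e_k\rangle$ is centered normal with standard deviation $a_k:=\|\tilde e_k\|$. We use the classical fact that the operator $e\mapsto\tilde e$ has singular values $1/(\pi(i-\frac12))$, $i\ge1$.

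\subsection{Support and Spectral Spread of a Real Function}

For $G$ in the Sobolev space $H^1(\R)$, set
\begin{equation}
\mathsf a(G)=\|G\|\,\|G'\|,\qquad
\mathsf b(G)=\frac1{2\pi}\int_\R|\xi|\,|\widehat G(\xi)|^2\dd\xi,\qquad
\mathsf l(G)=|\{G\ne0\}|\,\|G'\|^2 .
\end{equation}
By the Cauchy--Schwarz inequality, $\mathsf b\le\mathsf a$. Near equality means that the spectrum of $G$ is concentrated around two opposite frequencies. The next lemma, proved in Appendix~\ref{App:Lemma}, shows that this requires a large support.

\begin{Lemma}\label{Lemma:Spread}
Let $G_1,\dots,G_n\in H^1(\R)$ be real and compactly supported. Let $\mathsf a,\mathsf b,\mathsf l$ be the sums of $\mathsf a(G_i)$, $\mathsf b(G_i)$, $\mathsf l(G_i)$ over $i$. Then
\begin{equation}\label{Eq:Spread}
\pi\mathsf b^2\le(\mathsf l+2\mathsf b)\sqrt{\mathsf a^2-\mathsf b^2}.
\end{equation}
\end{Lemma}

Uncertainty relations for the one-sided spectrum of a real signal have a long history~\cite{Gabor,HR}. What matters here is that the supports need not be intervals. The proof combines Gabor's analytic signal with the textbook computation of the ground state of a square potential well.

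\section{Approximation Schemes in a General Basis}\label{sec:approx}

\subsection{The Gaussian Excess and the Poisson Rate}

We use the three schemes of~\cite{AF}. The \emph{linear} scheme keeps the first $M$ coefficients, the \emph{greedy} scheme the first $M$ nonzero ones, and the \emph{best} scheme the $M$ largest ones in modulus. For a process $X$, we denote the expected squared $L_2$ error by $\MSE_M^{\rm method}(X)$. Clearly $\MSE^{\rm best}_M\le\MSE^{\rm greedy}_M\le\MSE^{\rm lin}_M$.

\begin{Definition}\label{Def:Merit}
The \textbf{Gaussian excess} of a basis $\Phi$ and its \textbf{Poisson rate} for a compound Poisson process $s$ are
\begin{equation}
\eta(\Phi)=\limsup_{M\to\infty}\frac{\pi^3M}{2}\MSE^{\rm best}_M(B)-1,\qquad
\rho(\Phi,s)=\limsup_{M\to\infty}\frac{\big(\ln\MSE^{\rm best}_M(s)\big)^2}{2M\ln M}.
\end{equation}
\end{Definition}

\subsection{Localized Bases}

The bases that we construct have the following structure. It plays no role in our lower bound.

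\begin{Definition}\label{Def:Local}
A basis is \textbf{localized} with multiplicities $1\le\mu_1\le\mu_2\le\cdots$ if it is a concatenation of finite levels $\Phi_0,\Phi_1,\dots$ and there is $C_0\ge1$ such that, for every $j\ge1$, we have $\mu_j\le C_0j$ and $\Phi_j$ consists of functions of the following two kinds.
\begin{itemize}
\item \emph{Interior functions.} Each such $e$ has zero mean and vanishes outside an interval $I_e\subset[0,1]$ with $2^{-j}\le|I_e|\le C_02^{-j}$. Every point belongs to $I_e$ for at most $\mu_j$ of these functions.
\item \emph{Boundary functions.} There are at most $C_0\mu_j$ of them, and each vanishes outside a set of measure at most $C_02^{-j}$.
\end{itemize}
\end{Definition}

For instance, the Haar basis is localized with $\mu_j=1$.

\subsection{The Best Approximation of Brownian Motion}

As is customary in the study of thresholding~\cite{Donoho,Mallat}, we replace the constraint on the number of terms by a penalty. Let $f(v)=\E[\min(vg^2,1)]$ and $c_0=(2/\pi)^{3/2}$. The function $f$ is increasing and concave, with $f'(v)=\E[g^2\mathbbm 1_{vg^2<1}]$. Direct computations give
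\begin{equation}\label{Eq:f}
f''(\zeta^{-2})=-\zeta^5\varphi(\zeta)\quad(\zeta>0),\qquad
\frac1\pi\int_0^\infty f(\zeta^{-2})\dd\zeta=\frac{2\,\E|g|}{\pi}=c_0 .
\end{equation}
We define
\begin{equation}
R(\theta)=\sum_k\E\big[\min(\langle B,e_k\rangle^2,\theta^2)\big]=\theta^2\sum_kf(a_k^2/\theta^2),\qquad
R^*=\limsup_{\theta\to0}\frac{R(\theta)}{c_0\theta}.
\end{equation}
Proposition~\ref{Prop:Gauss} relates $R^*$ to $\eta$. Its proof, in Appendix~\ref{App:Gauss}, uses standard arguments.

\begin{Proposition}\label{Prop:Gauss}
Let $\Phi$ be a basis.
\begin{enumerate}
\item We have $1\le R^*\le\sqrt{1+\eta(\Phi)}$. In particular, $\eta(\Phi)\ge0$.
\item If $R^*<\infty$, then the $k$th largest of the numbers $a_i$ is $O(1/k)$ and, as $\delta\to0$,
\begin{equation}\label{Eq:SumA}
\sum_k\min(a_k^2,\delta^2)=O(\delta),\qquad
\sum_{a_k>\delta}a_k\le\Big(\frac{R^*}{\pi}+o(1)\Big)\ln\frac1\delta .
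\end{equation}
\item If $\Phi$ is localized, then $1+\eta(\Phi)=(R^*)^2$. For the cosine basis, $\eta=0$.
\end{enumerate}
\end{Proposition}

\subsection{The Greedy Approximation of Compound Poisson Processes}

The counting argument behind the upper bound of~\cite[Theorem 1]{AF} extends to localized bases. The details are in Appendix~\ref{App:Greedy}.

\begin{Proposition}\label{Prop:Greedy}
Let $\Phi$ be localized and suppose that $x=M/\mu_M\to\infty$ as $M\to\infty$. Then every compound Poisson process $s$ satisfies
\begin{equation}
\ln\MSE_M^{\rm greedy}(s)\le-(1-o(1))\sqrt{2(\ln2)\,x\ln x}.
\end{equation}
\end{Proposition}

\section{The Trade-off Between Gaussian and Poisson Compressibility}\label{sec:main}

We now state our main result, with the conventions $1/0=\infty$ and $1/\infty=0$.

\begin{Theorem}\label{Thm:Main}
For every basis $\Phi$ and every compound Poisson process $s$,
\begin{equation}\label{Eq:Main}
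\frac1{\sqrt{\eta(\Phi)}}\le\frac1{\rho(\Phi,s)}+\frac2\pi .
\end{equation}
\end{Theorem}

The proof is in Appendix~\ref{App:Main}, and its outline is as follows. Fix a large $T$ and consider the primitives $\tilde e_k$ with $a_k>\ee^{-T}$, after removing their very small values. The Gaussian performance of the basis gives $\mathsf a\lesssim\sqrt{1+\eta}\,T/\pi$. Its Poisson performance limits the total measure of the supports, so that $\mathsf l\lesssim T/\rho$. Its completeness forces $\mathsf b\gtrsim T/\pi$. Lemma~\ref{Lemma:Spread} then yields~\eqref{Eq:Main}.

The next theorem shows that~\eqref{Eq:Main} is asymptotically sharp as one approaches Gaussian optimality.

\begin{Theorem}\label{Thm:Sharp}
For every $\epsilon>0$ and every sufficiently small $r>0$, there is a localized basis $\Phi$ with $\eta(\Phi)\le(1+\epsilon)r^2$ such that every compound Poisson process $s$ satisfies
\begin{equation}
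\MSE_M^{\rm greedy}(s)\le\exp\big(-\sqrt{2rM\ln M}\big)\qquad\text{for all large }M.
\end{equation}
\end{Theorem}

Lemma~\ref{Lemma:Spread} indicates what such a basis should look like: each element should be a cosine of some frequency $\omega$ under a sine window of length $\pi/(r\omega)$. The difficulty is to let the length vary with the frequency while keeping exact orthogonality, compact supports, and zero means. In Appendix~\ref{App:Sharp}, we first split each octave into narrow bands with wavelet packets. We then apply in each band a lapped transform of the appropriate length. The filters of the first stage have length $o(1/r)$ and add only $o(r^2)$ to the excess, so they do not affect the constant.

\begin{Corollary}
For every compound Poisson process $s$,
\begin{equation}
\inf\{\eta(\Phi):\rho(\Phi,s)\ge r\}=(1+o(1))\,r^2\qquad(r\to0).
\end{equation}
\end{Corollary}

We finally describe exactly what is possible without any Gaussian loss.

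\begin{Theorem}\label{Thm:Universal}
Let $s$ be a compound Poisson process and $(\epsilon_M)$ a positive sequence. There is a basis with $\eta(\Phi)=0$ and
\begin{equation}\label{Eq:Universal}
\MSE^{\rm best}_M(s)\le\exp\big(-\epsilon_M\sqrt{M\ln M}\big)\qquad\text{for all large }M
\end{equation}
if and only if $\epsilon_M\to0$. In that case, the basis can be chosen independently of $s$, and so that~\eqref{Eq:Universal} holds for the greedy scheme.
\end{Theorem}

The basis, given in Appendix~\ref{App:Universal}, is a variant of Alpert's piecewise polynomial multiwavelets~\cite{Alpert}. Its degree grows slowly with the scale, and a small KLT is applied on each dyadic interval.

\section{Illustrations}\label{sec:ill}

The numbers in this section are consequences of the preceding results and involve no simulation.

\subsection{Matching the Haar Basis}

The Haar basis has $\rho\ge\ln2$ by Proposition~\ref{Prop:Greedy}. Its $2^j$ wavelets of scale $j$ have $a_k=2^{-j}/\sqrt{12}$, so Proposition~\ref{Prop:Gauss} gives $\eta\ge\pi^2/(12\ln^22)-1>0.71$. By Theorem~\ref{Thm:Main}, \emph{every} basis with $\rho\ge\ln2$ has $\eta>0.23$.

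\subsection{Approaching the Cosine Basis}

Suppose that a basis is within one percent of the Gaussian optimum. Then $1/\rho\ge10-2/\pi$. By Definition~\ref{Def:Merit}, it needs at least $(1-o(1))y^2/(4\rho\ln y)$ terms to reach the Poisson error $\ee^{-y}$. For large $y$, this is more than $6.4$ times what the greedy Haar scheme needs.

Zero excess is nevertheless compatible with super-polynomial decay. With $p_j=1+\lfloor\log_2(j+1)\rfloor$, the basis of Appendix~\ref{App:Universal} has $\eta=0$ and $\MSE_M^{\rm greedy}(s)\le2^{-(1-o(1))\sqrt{2M}}$.

\section{Conclusion}

The Gaussian loss of the Haar basis observed in~\cite{AF} reflects a constraint on all orthonormal bases. A Poisson exponent of order $\sqrt{M\ln M}$ always costs a constant factor on Brownian motion, and the least relative cost is asymptotically the square of the Poisson rate. Any exponent of smaller order can be had at no asymptotic cost. We have not determined the exact trade-off at a fixed positive rate, such as $\rho=\ln2$. This, and the analogous problem for fractional Brownian motion, are natural next questions.

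\appendices

\section{Proof of Lemma~\ref{Lemma:Spread}}\label{App:Lemma}

\begin{proof}
We first treat a single function $G\ne0$, for which $0<\mathsf b<\mathsf a$. Let $E=\{G\ne0\}$ and $\ell=|E|$. Define $\gamma\in(0,\pi/2)$, $\omega$, and $\sigma$ by
\[
\cos\gamma=\mathsf b/\mathsf a,\qquad\omega=\|G'\|^2/\mathsf b,\qquad\sigma=\omega\sin\gamma .
\]
Let $H$ be the Hilbert transform of $G$, which is real and belongs to $H^1(\R)$. Set $Z=G+\ii H$ and $u=|Z|\in H^1(\R)$. Since $\widehat Z=2\widehat G\mathbbm 1_{\xi>0}$, we have $\|u\|^2=2\|G\|^2$ and
\[
\|Z'-\ii\omega Z\|^2=2\big(\|G'\|^2-2\omega\mathsf b+\omega^2\|G\|^2\big)=\sigma^2\|u\|^2 .
\]
Almost everywhere, $|Z'-\ii\omega Z|=|(\ee^{-\ii\omega t}Z)'|\ge|u'|$. Almost everywhere on $E^c$, we have $G=G'=0$, and therefore
$|Z'-\ii\omega Z|^2=(H')^2+\omega^2H^2\ge(u')^2+\omega^2u^2$. It follows that
\begin{equation}\label{Eq:Well}
\int_\R(u')^2+\omega^2\int_{E^c}u^2\le\sigma^2\int_\R u^2 .
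\end{equation}

We claim that $\sigma\ell\ge\pi-2\gamma$. Otherwise $\sigma<\omega\cos(\sigma\ell/2)$, and we can choose $\sigma_1>\sigma$ with $\sigma_1\ell<\pi$ and $\sigma_1\le\omega\cos(\sigma_1\ell/2)$. The bounded Lipschitz function
\[
y(t)=\sigma_1\tan\Big(\sigma_1\big(|E\cap(-\infty,t]|-\ell/2\big)\Big)
\]
satisfies $y'=(\sigma_1^2+y^2)\mathbbm 1_E$ almost everywhere, and $\sigma_1^2+y^2\le\omega^2$. Integration by parts and~\eqref{Eq:Well} give
\[
0\le\int_\R(u'+yu)^2=\int_\R(u')^2-\sigma_1^2\int_\R u^2+\int_{E^c}(\sigma_1^2+y^2)u^2\le(\sigma^2-\sigma_1^2)\|u\|^2<0 .
\]
This contradiction proves the claim. Since $\pi(1-\cos\gamma)\ge2(\gamma-\sin\gamma)$ on $[0,\pi/2]$, we obtain
\[
\frac{\mathsf l}{\mathsf b}=\omega\ell\ge\frac{\pi-2\gamma}{\sin\gamma}\ge\pi\cot\gamma-2=\frac{\pi\mathsf b}{\sqrt{\mathsf a^2-\mathsf b^2}}-2,
\]
which is~\eqref{Eq:Spread}.

For several functions, write the inequality for each of them as
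$\sqrt\pi\,\mathsf b\le(\mathsf l+2\mathsf b)^{1/2}(\mathsf a-\mathsf b)^{1/4}(\mathsf a+\mathsf b)^{1/4}$.
Then sum and apply H\"older's inequality with exponents $2,4,4$.
\end{proof}

\section{Proof of Proposition~\ref{Prop:Gauss}}\label{App:Gauss}

\begin{proof}
\textbf{Item 1)} The numbers $a_k^2$ are the diagonal entries in $\Phi$ of the covariance operator of $B$. They are thus obtained from its eigenvalues through a doubly stochastic matrix. Jensen's inequality and~\eqref{Eq:f} give
\[
R(\theta)\ge\theta^2\sum_{i\ge1}f\big((\pi(i-\tfrac12)\theta)^{-2}\big)=(c_0+o(1))\theta .
\]
On the other hand, $R(\theta)\le M\theta^2+\MSE^{\rm best}_M(B)$ for every $M$. For $\eta'>\eta(\Phi)$, the choice $M=\lceil c_0\sqrt{1+\eta'}/(2\theta)\rceil$ gives $R^*\le\sqrt{1+\eta'}$, because $c_0^2/4=2/\pi^3$.

\textbf{Item 2)} The first estimate in~\eqref{Eq:SumA} follows from $f(v)\ge f(1)\min(v,1)$. It implies that $\#\{k:a_k>\delta\}=O(1/\delta)$, hence the bound on the $k$th largest value. Next, $\int_\delta^\infty\min(x^2,\theta^2)\theta^{-2}\dd\theta\ge2|x|-\delta$ for every real $x$. As $R$ is bounded, we deduce that
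\[
\sum_{a_k>\delta}\big(2a_k\E|g|-\delta\big)\le\int_\delta^\infty\frac{R(\theta)}{\theta^2}\dd\theta\le(c_0R^*+o(1))\ln\frac1\delta .
\]
Since $2\E|g|=\pi c_0$, this proves the second estimate.

\textbf{Item 3)} Let $Z_\theta=\#\{k:|\langle B,e_k\rangle|>\theta\}$. We first show that a localized basis satisfies
\begin{equation}\label{Eq:Var}
\operatorname{Var}Z_\theta=o(\theta^{-2}).
\end{equation}
There are at most $\mu_j2^j$ interior functions of level $j$. For each of them, $\tilde e$ vanishes outside $I_e$ and $\|\tilde e\|\le C2^{-j}$. Coefficients with disjoint intervals are therefore independent. An interval of level at most $j$ that meets $I_e$ contains one of $O(1)$ points of $2^{-j-1}\Z$ near $I_e$, so only $O(j^2)$ functions have such an interval. The covariance of two indicators is at most the probability of either event. By Chebyshev's inequality, the interior part of $Z_\theta$ thus has variance at most
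\[
C\sum_{j\ge1}j^32^j\min(1,4^{-j}\theta^{-2})=O\big(\theta^{-1}\ln^3(1/\theta)\big).
\]
A boundary function of level $j$ has $\|\tilde e\|^2\le C2^{-j}$. The rest of $Z_\theta$ thus has standard deviation at most
$\#\Phi_0+C\sum_jj\min(1,2^{-j/2}/\theta)=O(\ln^2(1/\theta))$. This proves~\eqref{Eq:Var}.

We now deduce from~\eqref{Eq:Var} that $1+\eta\le(R^*)^2$. We may assume that $R^*<\infty$. Fix $\epsilon>0$. By continuity, there is $\theta=\theta_M$ with $\E Z_\theta+\epsilon/\theta=M$, and $\theta_M\to0$. Chebyshev's inequality gives $\Prob(Z_\theta>M)\to0$. On $\{Z_\theta\le M\}$, the best scheme does at least as well as thresholding at $\theta$. For large $M$, the latter has mean-squared error
\[
R(\theta)-\theta^2\E Z_\theta\le(c_0R^*+2\epsilon)\theta-M\theta^2\le\frac{(c_0R^*+2\epsilon)^2}{4M}.
\]
On $\{Z_\theta>M\}$, we bound the squared error by the energy $Y$ outside the $M$ coefficients of largest variance. Item~2 and Minkowski's inequality give $\E[Y^2]^{1/2}=O(1/M)$. By the Cauchy--Schwarz inequality, this event contributes $o(1/M)$. We conclude by letting $\epsilon\to0$.

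For the cosine basis, the primitives of $\sqrt2\cos(\pi kt)$, $k\ge1$, are orthogonal with norms $1/(\pi k)$. Hence $R^*=1$ by~\eqref{Eq:f}. These coefficients are independent, so $\operatorname{Var}Z_\theta=O(1/\theta)$ and the preceding paragraph applies.
\end{proof}

\section{Proof of Proposition~\ref{Prop:Greedy}}\label{App:Greedy}

\begin{proof}
Condition on $N=n$ and put $m=n+C_0$. The coefficient of an interior function $e$ vanishes unless $I_e$ contains a jump. Hence level $j\ge1$ has at most $m\mu_j$ nonzero coefficients, and the square of each is at most $C_02^{-j}\|s\|_\infty^2$. The greedy scheme reproduces all levels up to $J=\lfloor(M-\#\Phi_0)/(m\mu_M)\rfloor\le M$. Since $\E[\|s\|_\infty^2\mid N=n]\le n^2\E[A^2]$, the conditional mean-squared error is at most $Cm^3(J+1)2^{-J}$. Therefore
\[
\MSE^{\rm greedy}_M(s)\le Cx\sum_{n\ge0}\Prob(N=n)\,m^3\,2^{-x/m}.
\]
The terms with $m\le\sqrt x/\ln x$ contribute $O(x2^{-\sqrt x\ln x})$, which is negligible. Fix $\epsilon\in(0,\frac12)$. For the other terms and large $x$, the bound $n!\ge(n/\ee)^n$ gives
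$\Prob(N=n)m^3\le2^{-n}\exp(-(\frac12-\epsilon)m\ln x)$. The result now follows from
\[
(\tfrac12-\epsilon)m\ln x+\frac{x\ln2}{m}\ge\sqrt{(2-4\epsilon)(\ln2)\,x\ln x}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{Thm:Main}}\label{App:Main}

\begin{proof}
We may assume that $\eta=\eta(\Phi)<\infty$ and $\rho=\rho(\Phi,s)>0$. Fix $0<r<r'<\rho$. We let $M\to\infty$ along integers for which
\begin{equation}\label{Eq:Hyp}
\MSE_M^{\rm best}(s)\le\exp\big(-\sqrt{2r'M\ln M}\big),
\end{equation}
and we set
\[
T=\tfrac12\sqrt{2rM\ln M},\qquad\delta=\ee^{-T},\qquad n=T/\ln T .
\]
Note that $nT\sim rM$ and $n\ln n\sim T$.

\textbf{Step 1: Counting the significant coefficients.} Let
\[
c(m)=\E\Big[\sum_k\min\big(\langle s,e_k\rangle^2/\delta,1\big)\,\Big|\,N=m\Big].
\]
Bounding the $M$ largest terms by $1$ gives
\[
c(m)\le M+\frac{\MSE^{\rm best}_M(s)}{\delta\,\Prob(N=m)} .
\]
Choose $\epsilon>0$ with $2+\epsilon<2\sqrt{r'/r}$. Uniformly in $m\le(1+\epsilon)n$, we have $-\ln\Prob(N=m)\le(1+\epsilon+o(1))T$. By~\eqref{Eq:Hyp}, $c(m)\le M+1$ for all these $m$ once $M$ is large. For arbitrary $m$, the subadditivity of $y\mapsto\min(|y|,1)$ gives $c(m)\le m^2c(1)\le m^2(M+1)$.

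Let $s'$ be the compound Poisson process with the jump law of $s$ and intensity $n$, and let $N'$ be its number of jumps. Given the number of jumps, $s$ and $s'$ have the same law. The Chernoff bound gives $\E[(N')^2\mathbbm 1_{N'>(1+\epsilon)n}]\to0$. With $X_k=\langle s',e_k\rangle/\sqrt\delta$, we obtain
\begin{equation}\label{Eq:Count}
\sum_k\E[\min(X_k^2,1)]=\E[c(N')]\le(1+o(1))\frac{nT}{r}.
\end{equation}

\textbf{Step 2: From many jumps to one.} We use characteristic functions to control cancellations between jumps. Let $\kappa(x)=1-\ee^{-x^2/2}=\E[1-\cos(gx)]$. Then
\begin{equation}\label{Eq:kappa}
\tfrac13\min(x^2,1)\le\kappa(x)\le\min(x^2,1),\qquad1-\cos(zx)\le6(1+z^2)\kappa(x).
\end{equation}
Define
\[
p_k=\int_0^1\E\big[\kappa(A\tilde e_k(t)/\sqrt\delta)\big]\dd t,\qquad
q_k(z)=\int_0^1\E\big[1-\cos(zA\tilde e_k(t)/\sqrt\delta)\big]\dd t .
\]
We have $|\E[\ee^{\ii zX_k}]|=\ee^{-nq_k(z)}$, $\E[q_k(g)]=p_k>0$, and $\E[q_k(g)^2]\le Cp_k^2$. For $0\le y\le n$, it follows that
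\[
\E[\kappa(X_k)]\ge\E\big[1-\ee^{-yq_k(g)}\big]\ge yp_k-C(yp_k)^2 .
\]
We choose $y$ so that $yp_k=\min(np_k,1/T)$ and sum over $k$. By~\eqref{Eq:Count},
\[
\sum_k\min(np_k,1/T)\le(1+o(1))\frac{nT}r .
\]
Let $\mathcal S=\{k:np_k>1/T\text{ or }a_k>1/T\}$. The last inequality and Proposition~\ref{Prop:Gauss} show that
\begin{equation}\label{Eq:pk}
\#\mathcal S=O(T^3),\qquad\sum_{k\notin\mathcal S}p_k\le(1+o(1))\frac Tr .
\end{equation}

\textbf{Step 3: Functions with small supports.} Let $\mathcal K$ be the finite set $\{k\notin\mathcal S:a_k>\delta\}$. For $k\in\mathcal K$, put
\[
F_k=\operatorname{sign}(\tilde e_k)\,\big(|\tilde e_k|-\sqrt{\delta T}\big)_+ .
\]
Then $\|F_k\|\le a_k$ and $\|F_k'\|\le1$. We have $p_k\ge|\{F_k\ne0\}|\,\E[\kappa(A\sqrt T)]$, and the last factor tends to $1$ because $A\ne0$ almost surely. By~\eqref{Eq:kappa}, we also have $\min(x^2,1)\le C\,\E[\kappa(Ax)]$, so that
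$\|\tilde e_k-F_k\|^2=\int_0^1\min(\tilde e_k^2,\delta T)\le C\delta Tp_k$. Thus~\eqref{Eq:pk} gives
\begin{equation}\label{Eq:Fk}
\sum_{k\in\mathcal K}|\{F_k\ne0\}|\le(1+o(1))\frac Tr,\qquad
\sum_{k\in\mathcal K}\|\tilde e_k-F_k\|^2=O(\delta T^2).
\end{equation}

Fix a nonzero smooth function $\chi$ with compact support in $(0,1)$ and $0\le\chi\le1$. Let $G_k=\chi F_k\in H^1(\R)$. Since $a_k\le1/T$ on $\mathcal K$, we have $\|G_k'\|\le1+O(1/T)$. By Proposition~\ref{Prop:Gauss} and~\eqref{Eq:Fk}, the sums in Lemma~\ref{Lemma:Spread} for the family $(G_k)_{k\in\mathcal K}$ satisfy
\begin{equation}\label{Eq:al}
\mathsf a\le\Big(\frac{\sqrt{1+\eta}}\pi+o(1)\Big)T,\qquad
\mathsf l\le\Big(\frac1r+o(1)\Big)T .
\end{equation}

\textbf{Step 4: Completeness.} Let $\Omega=1/(\delta T^2)$, so that $\ln\Omega\sim T$. Consider the seminorm given by
\[
[G]^2=\frac1{2\pi}\int_{1\le|\xi|\le\Omega}|\xi|\,|\widehat G(\xi)|^2\dd\xi\le\min\big(\Omega\|G\|^2,\mathsf b(G)\big).
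\]
By Fubini's theorem, $\widehat{\chi\tilde e_k}(\xi)=\int_0^1e_kU_\xi$, where
\[
U_\xi(x)=\int_0^x\chi(t)\ee^{-\ii\xi t}\dd t=\frac{\ii}{\xi}\chi(x)\ee^{-\ii\xi x}+O(\xi^{-2})
\]
uniformly in $x$. Parseval's identity in the basis $\Phi$ therefore yields
\[
\sum_k[\chi\tilde e_k]^2=\frac1{2\pi}\int_{1\le|\xi|\le\Omega}|\xi|\,\|U_\xi\|^2\dd\xi=\frac{\|\chi\|^2}{\pi}\ln\Omega+O(1).
\]
The indices outside $\mathcal K$ contribute little. Indeed, Proposition~\ref{Prop:Gauss} and~\eqref{Eq:pk} give
\[
\sum_{a_k\le\delta}[\chi\tilde e_k]^2\le\Omega\sum_{a_k\le\delta}a_k^2=o(1),\qquad
\sum_{k\in\mathcal S}[\chi\tilde e_k]^2\le\sum_{k\in\mathcal S}\mathsf a(\chi\tilde e_k)\le C\sum_{k\in\mathcal S}a_k=O(\ln T).
\]
Moreover, $\sum_{k\in\mathcal K}[\chi\tilde e_k-G_k]^2=O(1)$ by~\eqref{Eq:Fk}. Minkowski's inequality now gives
\begin{equation}\label{Eq:b}
\mathsf b\ge\sum_{k\in\mathcal K}[G_k]^2=\Big(\frac{\|\chi\|^2}\pi+o(1)\Big)T .
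\end{equation}

\textbf{Step 5: Conclusion.} We divide~\eqref{Eq:Spread} by $\mathsf b^2$, insert~\eqref{Eq:al} and~\eqref{Eq:b}, and pass to the limit:
\[
\pi\le\Big(\frac{\pi}{r\|\chi\|^2}+2\Big)\sqrt{\frac{1+\eta}{\|\chi\|^4}-1}.
\]
Letting $\|\chi\|\to1$ and then $r\to\rho$ proves~\eqref{Eq:Main}.
\end{proof}

\section{Proof of Theorem~\ref{Thm:Sharp}}\label{App:Sharp}

We rely on two classical constructions.

\emph{Wavelet packets}~\cite{CMW},~\cite[Chapters 7 and 8]{Mallat}. Let $m\ge0$ be an even trigonometric polynomial of odd degree $D$ with $m(0)=1$, $m(\xi)+m(\xi+\pi)=1$, and $m>0$ on $[-\frac\pi2,\frac\pi2]$. Then $m$ is the squared modulus of a real filter that generates an orthonormal multiresolution analysis. For $d\ge1$, splitting its wavelet spaces $d$ times produces $2^d$ real zero-mean functions $w$ supported in $[0,D]$. There is one for each $(b_1,\dots,b_d)\in\{0,1\}^d$, and it satisfies
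\begin{equation}\label{Eq:Packet}
|\widehat w(\xi)|^2=\prod_{i\ge1}m(2^{-i}\xi+b_i\pi),\qquad\sum_{l\in\Z}|\widehat w(\xi+2\pi l)|^2=1,
\end{equation}
where $b_{d+1}=1$ and $b_i=0$ for $i\ge d+2$. The $1$-periodizations of the functions $2^{j/2}w(2^j\cdot-l)$, for $j\ge1$ and $0\le l<2^j$, form a basis of $L_2([0,1])$ together with $2^{d+1}$ periodized scaling functions.

\emph{The modulated lapped transform}~\cite{PJB,Malvar}. For an even integer $Q$ and $0\le q<Q$, let $\alpha_q=\pi(q+\frac12)/Q$ and
\[
h_q(n)=\sqrt{\tfrac2Q}\;y(n)\cos\big(\alpha_q(n+\tfrac{Q+1}2)\big),\qquad
y(n)=\sin\Big(\frac{\pi(n+\frac12)}{2Q}\Big)\mathbbm 1_{0\le n<2Q}.
\]
The shifts of the $h_q$ by multiples of $Q$ form an orthonormal basis of $\ell_2(\Z)$. Consequently, their discrete-time Fourier transforms satisfy $\sum_q|\widehat h_q(\xi)|^2=Q$.

\begin{proof}[Proof of Theorem~\ref{Thm:Sharp}]
Fix $K=2^d$. Let $L$ be a large real parameter and $P$ an odd integer with $P\sim L^{3/4}$. In this proof, $C$ may depend on $K$ but not on $L$, and $o(1)$ refers to $L\to\infty$ with $K$ fixed.

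\textbf{Step 1: Selective wavelet packets.} Let $T_P$ be the Chebyshev polynomial of degree $P$, and define
\[
k_P(x)=\Big(\frac{T_P(x)}x\Big)^6,\qquad S(x)=\frac{\int_0^xk_P}{\int_0^1k_P},\qquad m(\xi)=\frac{1+S(\cos\xi)}2 .
\]
The polynomial $S$ is odd and increasing, so $m$ is admissible with $D=6P-5$. Since $|T_P(\sin t)|=|\sin Pt|$, we have $k_P(x)\le CP^6(1+Px)^{-6}$ on $[0,1]$ and $\int_0^1k_P\ge P^5/C$. Hence $1-S(x)\le C(1-x)(1+Px)^{-5}$ on $[0,1]$. It follows that
\begin{equation}\label{Eq:Filter}
m(\xi+\pi)=1-m(\xi)\le C\min(1,\xi^2)\,(1+P\cos\xi)^{-5}\qquad\text{if }\cos\xi\ge0 .
\end{equation}

For an integer $K\le\nu<2K$, consider the bands
\[
U_\nu=[\pi\nu,\pi(\nu+1)],\qquad U_\nu^+=[\pi(\nu-\tfrac12),\pi(\nu+\tfrac32)].
\]
Write $\nu=\sum_{i\ge0}\nu_i2^i$ in binary and set $b_i=\nu_{i-1}+\nu_i\bmod2$. Then $\cos(2^{-i}\xi+b_i\pi)>0$ in the interior of $U_\nu$ for every $i\ge1$. As $\nu$ varies, each sequence $(b_i)$ in~\eqref{Eq:Packet} occurs once. Let $w_\nu$ be the corresponding packet and $u_\nu=|\widehat w_\nu|^2$. We claim that
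\begin{equation}\label{Eq:Leak}
\int_{U_\nu^+}\operatorname{dist}(\xi,U_\nu)^2u_\nu(\xi)\dd\xi+\int_{(0,\infty)\setminus U_\nu^+}(1+\xi^{-2})u_\nu(\xi)\dd\xi\le CP^{-3}.
\end{equation}

To see this, let $z$ be an endpoint of $U_\nu$ and let $|x|\le\pi/2$. There is exactly one index $i_0\ge1$ with $\cos(2^{-i_0}z)=0$, and $i_0\le d+2$. For $i\ne i_0$, we have $\cos(2^{-i}(z+x)+b_i\pi)\ge1/C$. By~\eqref{Eq:Filter}, the product of the corresponding factors of $u_\nu(z+x)$ is at least $1-CP^{-5}$; the term $\xi^2$ in~\eqref{Eq:Filter} makes the errors summable over $i$. The values of the factor $i_0$ at $z+x$ and $z-x$ add up to $1$. On the side outside $U_\nu$, this factor is at most $C(1+P|x|)^{-5}$, which bounds the first integral in~\eqref{Eq:Leak}.

We also obtain $\int_{U_\nu^+}u_\nu\ge\pi-CP^{-5}$, whereas $\int_0^\infty u_\nu=\pi$. Finally, the factor $i=d+1$ gives $u_\nu(\xi)\le C\xi^2P^{-5}$ on $(0,1]$. The second integral is thus at most $CP^{-5}$, and~\eqref{Eq:Leak} follows.

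\textbf{Step 2: Spectral spread of the lapped transform.} We claim that, as $Q\to\infty$,
\begin{equation}\label{Eq:MLT}
\frac1Q\sum_{q}X_q\le(1+o(1))\frac{\pi^2}{4Q^2},\qquad\text{where }
X_q=\frac1\pi\int_0^\pi(\xi-\alpha_q)^2|\widehat h_q(\xi)|^2\dd\xi .
\end{equation}
Let $Y(x)=\frac1{2\pi Q}\int_{x\le|\zeta|\le\pi}\zeta^2|\widehat y(\zeta)|^2\dd\zeta$. The second differences of $y$ have $\ell_1$ norm $O(1/Q)$. Hence $|\widehat y(\zeta)|\le C/(Q\zeta^2)$ on $[-\pi,\pi]$, and $Y(x)\le C/(Q^3x)$. In addition,
\[
\sum_n\big(y(n)-y(n-1)\big)^2=(4Q-2)\sin^2\frac{\pi}{4Q}\le\frac{\pi^2}{4Q}.
\]
Together with $\zeta^2\le4\sin^2(\zeta/2)+C\zeta^4$, this gives $Y(0)\le\pi^2/(4Q^2)+CQ^{-3}$.

Now $|\widehat h_q(\xi)|\le(2Q)^{-1/2}(|\widehat y(\xi-\alpha_q)|+|\widehat y(\xi+\alpha_q)|)$. For $\xi\in[0,\pi]$, the distance from $\xi+\alpha_q$ to $2\pi\Z$ is at least $|\xi-\alpha_q|$ and at least $\alpha_q'=\min(\alpha_q,\pi-\alpha_q)$. Therefore $X_q^{1/2}\le Y(0)^{1/2}+Y(\alpha_q')^{1/2}$. The average of $Y(\alpha_q')$ over $q$ is $O(Q^{-3}\ln Q)$, so Minkowski's inequality proves~\eqref{Eq:MLT}.

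\textbf{Step 3: The basis.} Let $Q_\nu$ be the least multiple of $6KP$ that is at least $L/(2\nu)$. Then $Q_\nu\sim L/(2\nu)$. Using the lapped transform with $Q=Q_\nu$, define
\[
\psi_{\nu,q}=\sum_nh_q(n)\,w_\nu(\cdot-n),\qquad0\le q<Q_\nu .
\]
The interior functions of level $j\ge1$ are the functions $2^{j/2}\psi_{\nu,q}(2^j\cdot-l)$ for which
\[
l\in6P(\nu-K)+Q_\nu\Z\quad\text{and}\quad I_e:=2^{-j}[l,l+2Q_\nu+6P)\subset[0,1].
\]
For fixed $(j,\nu)$, they are orthonormal and lie in the span of the $2^j$ periodized shifts of $w_\nu(2^j\cdot)$. We complete them to an orthonormal basis of this span and call the added elements boundary functions. The interior functions already span every shift whose index is farther than $2Q_\nu+6P$ from $0$ and $2^j$. Hence the boundary functions involve a number of shifts that is bounded in $j$. Taking the scaling functions as level $0$, we obtain a localized basis $\Phi$.

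To find its multiplicity, note that the intervals $[l,l+2Q_\nu+6P)$ of one band cover each point two or three times. Triple covering occurs only inside $6P(\nu-K)+[0,6P)+6KP\Z$, and these sets are disjoint for distinct $\nu$. We can therefore take $\mu_j=\mu$ for all $j$, with
\begin{equation}\label{Eq:mu}
\mu=2\sum_{\nu=K}^{2K-1}Q_\nu+Q_K\le\Big(\ln2+\frac1K+o(1)\Big)L .
\end{equation}

\textbf{Step 4: Reduction to a concavity gap.} Consider the probability measures $\dd\Pi_{\nu,q}=\pi^{-1}|\widehat h_q|^2u_\nu\dd\xi$ on $(0,\infty)$. Their average over $q$ is $\pi^{-1}u_\nu\dd\xi$. There are at most $2^j/Q_\nu$ interior functions of type $(j,\nu,q)$, and each has
\[
\|\tilde e\|^2=4^{-j}v_{\nu,q},\qquad v_{\nu,q}=\int\xi^{-2}\dd\Pi_{\nu,q}.
\]
A boundary function of level $j$ has $\|\tilde e\|^2=O(2^{-j})$. For fixed $L$, these functions and level $0$ thus contribute $O(\theta^2\ln(1/\theta))$ to $R(\theta)$. Consequently,
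\begin{equation}\label{Eq:Rstar}
c_0R^*\le\sup_{\theta>0}\sum_\nu\frac1{Q_\nu}\sum_q\Psi(v_{\nu,q}),\qquad
\Psi(v)=\sum_{j\in\Z}2^j\theta\,f\Big(\frac v{(2^j\theta)^2}\Big).
\end{equation}
The function $\Psi$ is unchanged when $\theta$ is doubled. We may therefore assume that $\theta\in[1,2]$, and all bounds below are uniform in $\theta$. The series and its first two derivatives converge locally uniformly, and $\Psi$ is positive, increasing, and concave. By~\eqref{Eq:f},
\[
\Psi''(\xi^{-2})=-\xi^3\,\Theta(\theta\xi),\qquad\Theta(x)=\sum_{j\in\Z}(2^jx)^2\varphi(2^jx).
\]
The function $\Theta$ is continuous, $\Theta(2x)=\Theta(x)$, and $\int_1^2\Theta(x)\frac{\dd x}x=\int_0^\infty x\varphi(x)\dd x=(2\pi)^{-1/2}$.

For a given $\nu$, let $\xi^*$ be the point of $U_\nu$ with $\cos\xi^*=\cos\xi$. Put $\omega=\alpha_q^*$ and
\[
\Gamma_{\nu,q}(\xi)=\Psi(\omega^{-2})+\Psi'(\omega^{-2})(\xi^{-2}-\omega^{-2})-\Psi(\xi^{-2}).
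\]
Since $\Psi$ lies below its tangent at $\omega^{-2}$,
\begin{equation}\label{Eq:Tangent}
\Psi(v_{\nu,q})\le\int\Psi(\xi^{-2})\dd\Pi_{\nu,q}+\int\Gamma_{\nu,q}\dd\Pi_{\nu,q}.
\end{equation}

\textbf{Step 5: The Gaussian excess.} By~\eqref{Eq:Packet}, $\sum_\nu u_\nu(\xi)=W(\xi/2)-W(\xi)$, where $W(\xi)=\prod_{i>d}m(2^{-i}\xi)\in[0,1]$. Telescoping gives $\sum_{j\in\Z}\sum_\nu u_\nu(2^{-j}\xi)\le1$. The first term of~\eqref{Eq:Tangent} thus contributes to~\eqref{Eq:Rstar} the amount
\[
\frac1\pi\int_0^\infty f(\zeta^{-2})\sum_{j\in\Z}\sum_\nu u_\nu\Big(\frac{\zeta}{2^j\theta}\Big)\dd\zeta\le c_0 .
\]

We turn to the second term. For every $\xi>0$, we have $\Gamma_{\nu,q}(\xi)\le C(1+\xi^{-2})$. For $\xi\in U_\nu^+$, Taylor's formula and the identity $|\xi-\xi^*|=2\operatorname{dist}(\xi,U_\nu)$ give
\[
\Gamma_{\nu,q}(\xi)\le\beta_\nu(\xi-\omega)^2\le\Big(1+\frac1K\Big)\beta_\nu(\xi^*-\omega)^2+C\operatorname{dist}(\xi,U_\nu)^2,
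\qquad
\beta_\nu=\frac{2\max_{x\in U_\nu^+}x^3\Theta(\theta x)}{(\pi(\nu-\frac12))^6}.
\]
The map $\xi\mapsto\xi^*$ is even, $2\pi$-periodic, and isometric on $[0,\pi]$. The second identity in~\eqref{Eq:Packet} therefore shows that $\int(\xi^*-\omega)^2\dd\Pi_{\nu,q}=X_q$. We average over $q$ and use~\eqref{Eq:Leak}, \eqref{Eq:MLT}, and $P^{-3}=o(L^{-2})$. This yields
\[
\sum_\nu\frac1{Q_\nu}\sum_q\int\Gamma_{\nu,q}\dd\Pi_{\nu,q}\le\frac1{L^2}\Big(\Big(1+\frac1K\Big)\sum_\nu\beta_\nu(\pi\nu)^2+o(1)\Big).
\]
As $K\to\infty$, the remaining sum is a Riemann sum over one period of $\Theta$. Uniformly in $\theta$,
\[
\sum_{\nu=K}^{2K-1}\beta_\nu(\pi\nu)^2\longrightarrow\frac2\pi\int_1^2\Theta(x)\frac{\dd x}x=\frac{c_0}2 .
\]

Given $\epsilon'>0$, we now fix $K$ large enough. For all large $L$, we get $R^*\le1+(1+\epsilon')/(2L^2)$. Proposition~\ref{Prop:Gauss} and~\eqref{Eq:mu} then give
\[
\eta(\Phi)\le\frac{1+2\epsilon'}{L^2},\qquad\frac{\ln2}{\mu}>\frac1{(1+\epsilon')L}.
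\]
For small $r$, choose $L=1/((1+\epsilon')r)$. Proposition~\ref{Prop:Greedy} gives the Poisson bound. Moreover, $\eta(\Phi)\le(1+2\epsilon')(1+\epsilon')^2r^2$, which is at most $(1+\epsilon)r^2$ if $\epsilon'$ was chosen small enough.
\end{proof}

\section{Proof of Theorem~\ref{Thm:Universal}}\label{App:Universal}

\begin{proof}
\textbf{Necessity:} If $\eta(\Phi)=0$, then $\rho(\Phi,s)=0$ by Theorem~\ref{Thm:Main}. Since~\eqref{Eq:Universal} implies $\rho(\Phi,s)\ge\limsup\epsilon_M^2/2$, we must have $\epsilon_M\to0$.

\textbf{Construction:} Let $(p_j)_{j\ge0}$ be integers with $p_0=1$, $p_j\le p_{j+1}\le p_j+1$, and $p_j\to\infty$. For a half-open dyadic interval $I$ of length $2^{-j}$, let $V_I$ be the space of polynomials of degree less than $p_j$ on $I$, extended by zero. If $I',I''$ are the halves of $I$, set
\[
W_I=(V_{I'}\oplus V_{I''})\ominus V_I,\qquad\dim W_I=2p_{j+1}-p_j\le p_j+2 .
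\]
The space $L_2([0,1])$ is the orthogonal sum of the constants and all the $W_I$. In each $W_I$, we choose an orthonormal basis that diagonalizes the quadratic form $e\mapsto\|\tilde e\|^2$. The resulting basis $\Phi$ is localized with $\mu_j=p_j+2$.

\textbf{Gaussian excess:} We use two properties of a function $e\in W_I$ with $|I|=2^{-j}$. Note that $\tilde e$ vanishes outside $I$. Moreover, $\langle\tilde e,h\rangle=\langle e,H\rangle$ whenever $H$ is a primitive of $h\in L_2(I)$.

First, we have
\begin{equation}\label{Eq:Jackson}
\|\tilde e\|\le\frac{2^{-j}}{p_j}\|e\| .
\end{equation}
Indeed, on $[-1,1]$, the coefficients $c_n$ of $H$ in the orthonormal Legendre basis satisfy $\sum_n n(n+1)c_n^2\le\int(1-x^2)H'(x)^2\dd x$. After rescaling, $H$ is within distance $2^{-j}\|h\|/p_j$ of $V_I$. Since $e\perp V_I$, \eqref{Eq:Jackson} follows by duality.

Second, $\tilde e$ is a polynomial of degree at most $p_{j+1}$ on each half of $I$, and it is orthogonal to the polynomials of degree less than $p_j-1$ on $I$. Hence three linear conditions on $e$ ensure that $\tilde e\in W_I$.

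Fix $\theta>0$ and let $E_I$ be the span of the basis functions in $W_I$ with $a_k>\theta$. By~\eqref{Eq:Jackson}, $E_I\ne\{0\}$ requires $2^jp_j<1/\theta$. As $p_j\to\infty$, this holds for only $o(1/\theta)$ intervals. The subspace $E_I'=\{e\in E_I:\tilde e\in W_I\}$ has codimension at most $3$ in $E_I$. For a nonzero $e=\sum_Ie_I$ with $e_I\in E_I'$, the primitives $\tilde e_I$ are mutually orthogonal, so
\[
\|\tilde e\|^2=\sum_I\|\tilde e_I\|^2>\theta^2\|e\|^2 .
\]
By the min--max principle, $\sum_I\dim E_I'$ is at most the number of singular values of $e\mapsto\tilde e$ above $\theta$. That number is at most $1/(\pi\theta)+\frac12$. We conclude that
\[
\#\{k:a_k>\theta\}\le\frac{1+o(1)}{\pi\theta}\qquad(\theta\to0).
\]
The $k$th largest of the $a_i$ is therefore at most $(1+o(1))/(\pi k)$. Since $f$ is increasing and bounded, \eqref{Eq:f} gives $R^*\le1$. Proposition~\ref{Prop:Gauss} then yields $\eta(\Phi)=0$.

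\textbf{Poisson error:} If $\epsilon_M\to0$, we can let $p_j$ grow so slowly that $p_M+2\le\min(\ln M,1/\epsilon_M)$ for all large $M$. Then $x=M/\mu_M$ satisfies $x\ge\epsilon_MM$ and $\ln x\sim\ln M$. Since $2\ln2>1$, Proposition~\ref{Prop:Greedy} shows that, for every $s$ and all large $M$,
\[
\ln\MSE_M^{\rm greedy}(s)\le-\sqrt{\epsilon_MM\ln M}\le-\epsilon_M\sqrt{M\ln M}.\qedhere
\]
\end{proof}

\end{document}
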